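\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,paralist,framed}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newcommand{\GCC}{\mathit{GCC}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{Threshold-Free Guarantees for Interactive Submodular Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guillory and Bilmes approximate interactive submodular set cover within
$1+\ln(\alpha|H|)$, where $\alpha$ is the coverage threshold and $H$ is the
hypothesis class. We give an algorithm that keeps this guarantee and also has,
on every instance, a guarantee independent of $\alpha$. Let $d\le\alpha$ be the
most that one response adds to one objective. When the target determines the
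responses, the ratio is $1+\ln(d|H|)$ for arbitrary costs, whereas the original
algorithm can have ratio $|H|/2$ with $d=1$. When responses may be adversarial,
the ratio is $O(k\ln(1+d|H|/k))$, where $k$ is at most one more than the number
of distinct costs of questions with adversarial responses. We prove that in the
value oracle model this is optimal up to an absolute constant factor for every
$d$, $|H|$ and $k$.
\end{abstract}

\section{Introduction}

Suppose an advertiser wants to reach every member of an unknown community in a
social network. An ad reaches its recipient and the recipient's friends, and
the reaction to it gives a clue about the community. Ads to different people
have different prices. If the community were known, the greedy set cover
algorithm would overpay by a factor logarithmic in the number of people that
\emph{one ad} can reach, however large the network is. With the community
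unknown, the available guarantee is logarithmic in the number of people that
the \emph{whole campaign} must reach. We ask whether this loss is necessary.

The problem is an instance of \emph{interactive submodular set cover},
introduced by \citet{gb}. Their main theorem bounds the cost of a greedy
algorithm by $\GCC\,(1+\ln(\alpha|H|))$, where $\GCC$ is a lower bound on the
optimal worst case cost. In terms of $\alpha$ and $|H|$ alone the leading term
cannot be lowered (Section~\ref{hardsec}). But the theorem does not recover the
classical bound $1+\ln d$ for submodular set cover, where $d$ is the largest
gain of a single element.

We give a polynomial time algorithm whose cost is at most
\begin{equation}\label{maineq}
\GCC\cdot\min\Big\{\,k\,g\Big(\frac{d|H|}{k}\Big),\ 1+\ln(\alpha|H|)\Big\},
\qquad
g(x)\triangleq\begin{cases}x&0\le x\le1,\\ 1+\ln x&x\ge1,\end{cases}
\end{equation}
under the same assumptions. The parameter $k$ is the number of \emph{cost
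levels}, defined in Section~\ref{problemsec}. It equals $1$ whenever the target
hypothesis determines the responses, whatever the costs are. In that case the
ratio is $1+\ln(d|H|)$, so not knowing the target adds only $\ln|H|$ to the
classical bound. For any $k$ the ratio is at most $d|H|$.

We also prove that the original algorithm does not satisfy \eqref{maineq}, and
that no algorithm making polynomially many calls to the objective functions can
beat $k\,g(d|H|/k)$ by a factor of more than $34$. This determines the best
threshold-free ratio up to a constant factor.

\section{Background}

\subsection{Submodular Set Cover}

A set function $F$ is monotone and submodular if the gain $F(S+e)-F(S)$ of every
element $e$ is non-negative and does not increase as $S$ grows. Submodular set
cover asks for a cheapest $S$ with $F(S)\ge\alpha$. For integral $F$,
\citet{wolsey} showed that repeatedly adding the element of best gain per unit
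cost has ratio at most $1+\ln d$, where $d$ is the largest gain of an element.

\subsection{Exact Active Learning}

In exact active learning we pay for questions until only one member of a finite
class $H$ agrees with the responses. \citet{hanneke} obtained a ratio
logarithmic in $|H|$ by comparing a greedy learner with a learner who sees all
the responses in advance. \citet{gb} carried this comparison over to covering
problems, and we use their benchmark.

\section{Problem Statement}\label{problemsec}

We work in the model of \citet{gb}.

\begin{leftbar}
\noindent\textbf{\large Interactive Submodular Set Cover}\\
\textbf{Given:}
\begin{compactitem}
\item Finite sets of hypotheses $H$, questions $Q$ and responses $R$, and costs $c(q)>0$
\item A non-empty set $q(h)\subseteq R$ of valid responses for each $q\in Q$ and $h\in H$
\item For each $h$, a monotone submodular $F_h:2^{Q\times R}\to\mathbb{Z}_{\ge0}$, given by a value oracle
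\item An integer threshold $\alpha$
\end{compactitem}
\textbf{Repeat:} Choose $q$; an adversary returns some $r\in q(h^*)$, where $h^*\in H$ is hidden\\
\textbf{Until:} The set $S$ of observed pairs $(q,r)$ guarantees $F_{h^*}(S)\ge\alpha$\\
\textbf{Objective:} Minimize the worst case total cost of the questions
\end{leftbar}

Write $n=|H|$, and let $V(S)$ be the set of $h$ with $r\in q(h)$ for all
$(q,r)\in S$. Define the \emph{deficit} of $h$ and the \emph{gain} of a pair $e$
by
\[
D_h(S)\triangleq\begin{cases}\max(0,\alpha-F_h(S))&h\in V(S),\\0&h\notin V(S),\end{cases}
\qquad G_h(e\mid S)\triangleq D_h(S)-D_h(S+e).
\]
Let $D=\sum_hD_h$. A strategy is \emph{correct} if it always stops with
$D(S)=0$, and $\OPT$ is the least worst case cost of a correct strategy. We
assume that a correct strategy exists and that $D(\emptyset)>0$.

A \emph{teacher} is any map $T:Q\to R$. For $O\subseteq Q$ let
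$T(O)=\{(q,T(q)):q\in O\}$. The General Cover Cost is
\[
\GCC\triangleq\max_{T}\ \min\{c(O):O\subseteq Q,\ D(T(O))=0\}.
\]
We need two facts from \citet{gb}: the proof of Lemma~4, and Lemma~5, in the
numbering of the arXiv version.

\begin{prp}[Guillory and Bilmes]\label{gbprp}
Each function $\alpha-D_h$ is monotone and submodular. Moreover, $\GCC\le\OPT$.
\end{prp}

In particular, for all $S,A\subseteq Q\times R$,
\begin{equation}\label{subeq}
D_h(S)-D_h(S\cup A)\le\sum_{e\in A}G_h(e\mid S).
\end{equation}

Our bounds involve two more parameters. The \emph{largest gain} is
\[
d\triangleq\max\{G_h((q,r)\mid\emptyset):h\in H,\ q\in Q,\ r\in q(h)\}\le\alpha .
\]
Only valid responses appear in this maximum, so eliminating a hypothesis does
not count towards $d$.

Call $q$ \emph{ambiguous} if $|q(h)|>1$ for some $h$. The \emph{cost levels}
$t_1<\dots<t_k$ are the distinct members of
\[
\{c(q):q\text{ is ambiguous}\}\cup\{\textstyle\max_{q}c(q)\},
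\]
and $t_0=0$. Thus $k=1$ if no question is ambiguous, and also if all costs are
equal.

\subsection{Connection to Worst Case Covering}

The model has been extended to adversarial noise \cite{gbnoise}, to smooth
thresholds and real valued objectives \cite{heyue}, and to response-dependent
costs \cite{sabato}. \citet{golovin} give a worst case bound for adaptive
submodular objectives. \citet{yuan} prove the ratio $1+\ln(\alpha/\eta)$ for
worst case submodular objectives, where $\eta$ is the least positive deficit.
\citet{szyfelbein} gives a simple algorithm for adaptive set cover, with ratio
logarithmic in the number of realizations times the number of elements.

All of these ratios grow with the total amount to be covered. When costs are
equal, a standard argument can trade $\alpha$ for $d$, because $\GCC$ is then at
least $D_h(\emptyset)/d$ times the common cost. That argument is unavailable for
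unequal costs, where we know of no earlier threshold-free guarantee of the form
\eqref{maineq}.

\subsection{Connection to Average Case Covering}

The closest analogue of our bound is due to \citet{dhk} and \citet{hk}. For
expected cost they obtain $1+\ln d$ multiplied by the number of possible
responses. They require the responses to different questions to be independent,
so there is no hidden target to learn. With an explicit list of correlated
scenarios, the expected cost guarantees of \citet{grammel} and \citet{navidi}
again depend on the threshold.

\section{Example}\label{examplesec}

Consider $n\ge3$ disjoint communities. Community $j$ has $m_j=2^{n-j}$ members.
An ad to one of them costs $1/m_j$, reaches only that person, and gives no
feedback. There is also a survey of cost $1$, which reveals the target
community and reaches nobody. Set $\alpha=2^{n-1}$, and let $F_{h_j}$ be
$\alpha$ minus the number of unreached members of community $j$. Here $d=k=1$.
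Taking the survey and then covering the target costs $2$.

The algorithm of \citet{gb} maximizes the worst case decrease of $D$ per unit
cost. Since $D$ counts people, it is dominated by the largest community. The
survey looks unattractive, because its answer may leave that community in the
version space. Yet every community costs the same to cover.

It is better to count each unreached person at the price of the cheapest ad
that reaches them. Every community then has weight $1$, the survey is certain
to remove weight $n-1$, and a greedy algorithm takes it first.

A general submodular function has no people to put prices on. However, the
total weight above is also the integral over $t$ of the number of people whom
no ad cheaper than $t$ reaches. This description makes sense for any objective.

\section{Greedy Approximation Guarantee}

For $t>0$, let
\[
A_h(t)\triangleq\{(q,r):c(q)<t,\ q(h)=\{r\}\}.
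\]
These are the pairs cheaper than $t$ that we can count on if $h$ is the target.
For $0\le j\le k$ define
\[
\Phi_j(S)\triangleq\sum_{h\in H}\int_0^{t_j}D_h\big(S\cup A_h(t)\big)\,dt .
\]
Each integrand is a step function with at most $|Q|+1$ pieces, so $\Phi_j$ can
be evaluated in polynomial time.

Pricing an element by its cheapest set is a familiar device in weighted set
cover; see for instance the potential of \citet{gkl}. Our way of integrating
two lower bounds on the rate of progress follows the relative greedy analysis
of \citet{zelikovsky}.

Call $q$ \emph{useful at $S$} if, for some $h$, every $r\in q(h)$ has
$G_h((q,r)\mid S)>0$. Algorithm~\ref{alg} has one phase per cost level. Phase
$j$ reduces $\Phi_j$ greedily until no question of cost at most $t_j$ is useful.
It may ask questions of any cost in order to do so.

\begin{algorithm}[h]
\caption{Cost Weighted Greedy}\label{alg}
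\begin{algorithmic}[1]
\STATE $S\Leftarrow\emptyset$
\FOR{$j=1,\dots,k$}
\WHILE{some question of cost at most $t_j$ is useful at $S$}
\STATE $\hat q\Leftarrow\operatorname{argmax}_{q\in Q}\min_{r\in R}\big(\Phi_j(S)-\Phi_j(S+(q,r))\big)/c(q)$
\STATE Ask $\hat q$, observe $\hat r$, and add $(\hat q,\hat r)$ to $S$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

We begin with the rate of progress. The first half of the proof below is the
teacher argument of \citet{gb}, applied to $\Phi_j$.

\begin{lma}\label{ratelma}
In every iteration of phase $j$,
\[
\Phi_j(S)-\Phi_j(S+(\hat q,\hat r))\ge c(\hat q)\max\{1,\ \Phi_j(S)/\GCC\}.
\]
\end{lma}

\begin{proof}
Let $\rho$ be the maximum attained in line 4. It suffices to show that
$\rho\ge\Phi_j(S)/\GCC$ and $\rho\ge1$.

Let $T(q)$ be a response to $q$ that decreases $\Phi_j$ least at $S$. There is a
set $O$ with $c(O)\le\GCC$ and $D(T(O))=0$, and hence $\Phi_j(S\cup T(O))=0$.
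Applying \eqref{subeq} under each integral gives
\[
\Phi_j(S)\le\sum_{q\in O}\big(\Phi_j(S)-\Phi_j(S+(q,T(q)))\big)\le\rho\,c(O)\le\rho\,\GCC .
\]

Next let $q$ be a cheapest useful question, so that $c(q)\le t_j$, and let $h$
witness its usefulness. Every $r\in R$ has $G_h((q,r)\mid S)\ge1$. For valid $r$
this holds by integrality, and an invalid $r$ removes the whole deficit of $h$,
which is positive.

Fix $t\le c(q)$. Each pair in $A_h(t)$ consists of a question that is not useful
and its only valid response under $h$. It therefore has gain zero for $h$ at
$S$. By \eqref{subeq}, $D_h(S\cup A_h(t))=D_h(S)$, so for every $r$
\[
D_h\big((S+(q,r))\cup A_h(t)\big)\le D_h(S+(q,r))\le D_h(S\cup A_h(t))-1 .
\]
Thus the integrand of $h$ drops by at least $1$ on $(0,c(q)]$, and no integrand
increases anywhere. Every response to $q$ lowers $\Phi_j$ by at least $c(q)$, so
$\rho\ge1$.
\end{proof}

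A question that has already been asked has value zero in line 4. The algorithm
therefore never repeats a question, and it runs in polynomial time.

Fix a run. Let $S_j$ be the set of pairs at the end of phase $j$, with
$S_0=\emptyset$, and let
\[
\Delta_j\triangleq\Phi_j(S_{j-1})-\Phi_j(S_j)
\]
be the progress made in phase $j$. The next lemma is what removes $\alpha$. For
each hypothesis it uses one teacher, built from the finished run, to account for
all phases at once.

\begin{lma}\label{totallma}
The following hold.
\begin{compactenum}[(a)]
\item $D(S_k)=0$, so Algorithm~\ref{alg} is correct.
\item For each $h$ there is $O_h\subseteq Q$ with $c(O_h)\le\GCC$ such that, for
all $j$ and all $t\in(t_{j-1},t_j]$,
\[
D_h\big(S_{j-1}\cup A_h(t)\big)\le d\,\big|\{q\in O_h:c(q)\ge t\}\big| .
\]
\item $\sum_{j=1}^k\Delta_j\le dn\,\GCC$.
\end{compactenum}
\end{lma}

\begin{proof}
Fix $h$. A question $q$ with $c(q)\in(t_{i-1},t_i]$ is not useful at $S_i$, so we
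may choose $T_h(q)\in q(h)$ with $G_h((q,T_h(q))\mid S_i)=0$. This gain is also
zero at every superset of $S_i$. Choose $O_h$ with $c(O_h)\le\GCC$ and
$D(T_h(O_h))=0$. By \eqref{subeq}, every set $B$ satisfies
\begin{equation}\label{teachereq}
D_h(B)\le\sum_{q\in O_h}G_h((q,T_h(q))\mid B).
\end{equation}
For $B=S_k$ every term vanishes, which proves (a).

For (b), take $B=S_{j-1}\cup A_h(t)$ in \eqref{teachereq}. There are three kinds
of term.
\begin{compactitem}
\item If $c(q)\le t_{j-1}$, the gain is zero by the choice of $T_h$.
\item If $t_{j-1}<c(q)<t$, then $c(q)$ is not a cost level. So $q$ is not
ambiguous, its pair lies in $A_h(t)$, and the gain is zero.
\item If $c(q)\ge t$, the gain is at most $d$, because $T_h(q)\in q(h)$.
\end{compactitem}

For (c), we have $\Phi_0=0$, and $\Phi_k(S_k)=0$ by (a). Regrouping and applying
(b),
\begin{align*}
\sum_j\Delta_j
&=\sum_j\big(\Phi_j(S_{j-1})-\Phi_{j-1}(S_{j-1})\big)
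 =\sum_h\sum_j\int_{t_{j-1}}^{t_j}D_h\big(S_{j-1}\cup A_h(t)\big)\,dt\\
&\le\sum_h d\int_0^\infty\big|\{q\in O_h:c(q)\ge t\}\big|\,dt
 =d\sum_hc(O_h)\le dn\,\GCC.\qedhere
\end{align*}
\end{proof}

These two lemmas give the main result.

\begin{thm}\label{mainthm}
For every target and every sequence of valid responses, the cost of
Algorithm~\ref{alg} is at most
\[
\GCC\cdot\min\big\{k\,g(d|H|/k),\ 1+\ln(\alpha|H|)\big\}.
\]
\end{thm}

\begin{proof}
Suppose an iteration of phase $j$ lowers $\Phi_j$ from $x$ to $y$. By
Lemma~\ref{ratelma} it costs at most
$(x-y)\min\{1,\GCC/x\}\le\int_y^x\min\{1,\GCC/z\}\,dz$. So the cost $C_j$ of the
phase satisfies
\begin{equation}\label{phaseeq}
C_j\le\int_{\Phi_j(S_j)}^{\Phi_j(S_{j-1})}\min\{1,\GCC/z\}\,dz
\le\int_0^{\Delta_j}\min\{1,\GCC/z\}\,dz=\GCC\,g(\Delta_j/\GCC).
\end{equation}
The function $g$ is concave and increasing. Jensen's inequality and
Lemma~\ref{totallma}(c) give $\sum_jC_j\le\GCC\,k\,g(dn/k)$.

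For the second bound, let $J$ be the last phase in which a question is asked.
Then $D(S_j)\ge1$ for all $j<J$. At $S_j$ no question of cost at most $t_j$ is
useful, so for $t\le t_j$ every pair of $A_h(t)$ has gain zero for $h$. Hence
$\Phi_j(S_j)=t_jD(S_j)$. Also $\Phi_j(S_{j-1})\le t_jD(S_{j-1})$. The first
inequality of \eqref{phaseeq} now gives
\[
C_j\le\GCC\,\ln\big(D(S_{j-1})/D(S_j)\big)\qquad(1\le j<J).
\]
By Lemma~\ref{totallma}(b) and monotonicity, the integrands of
$\Phi_J(S_{J-1})$ vanish for $t>\GCC$. Therefore
$\Delta_J\le\GCC\cdot D(S_{J-1})$, and \eqref{phaseeq} gives
$C_J\le\GCC\,(1+\ln D(S_{J-1}))$. The bounds on $C_1,\dots,C_J$ add up to
$\GCC\,(1+\ln D(\emptyset))$, and $D(\emptyset)\le\alpha n$.
\end{proof}

Proposition~\ref{gbprp} turns this into an approximation ratio.

\begin{cor}\label{maincor}
If $|q(h)|=1$ for all $q$ and $h$, then Algorithm~\ref{alg} has ratio at most
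$1+\ln(d|H|)$ for arbitrary costs. On every instance its ratio is at most
$k\,g(d|H|/k)\le d|H|$.
\end{cor}

For the interactive dominating set problem of \citet{gb}, with arbitrary node
costs, this replaces the number of nodes inside the logarithm by the maximum
degree plus one.

The definition of $k$ distinguishes costs that are nearly equal. Such costs can
be merged at little loss.

\begin{cor}
If the costs of the ambiguous questions lie in $s$ given intervals of the form
$[t,\kappa t]$, then the ratio $(s+1)\,g\big(\kappa d|H|/(s+1)\big)$ is
achievable in polynomial time.
\end{cor}

\begin{proof}
Round the cost of each ambiguous question up to the end of its interval. This
gives costs $\tilde c$ with $c\le\tilde c\le\kappa c$ and at most $s+1$ levels.
Use $\tilde c$ to define $t_j$, $A_h(t)$ and the test in line 3, but keep $c$ in
the denominator of line 4. In Lemma~\ref{ratelma}, a useful question of least
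$\tilde c$ lowers $\Phi_j$ by at least $\tilde c(q)\ge c(q)$, so that lemma
still holds. In Lemma~\ref{totallma}(c) the bound becomes
$d\sum_h\tilde c(O_h)\le\kappa dn\,\GCC$. Now apply \eqref{phaseeq} and Jensen's
inequality, padding with empty phases if necessary.
\end{proof}

Integrality was used only to ensure that positive gains and deficits are at
least $1$. For real valued objectives whose positive gains and deficits are at
least $\eta$, rescaling gives the same results with $d/\eta$ and $\alpha/\eta$
in place of $d$ and $\alpha$. The algorithm does not need to know $\eta$.

\section{Negative Results}

\subsection{Worst Case Greedy}

A sharper analysis of the original algorithm could not have given
Theorem~\ref{mainthm}.

\begin{thm}
The Worst Case Greedy algorithm of \citet{gb} has ratio at least $|H|/2$ on
instances with modular objectives, $d=1$, and no ambiguous questions.
\end{thm}

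\begin{proof}
Use the instance of Section~\ref{examplesec}. Suppose the survey has not been
taken, communities before $j$ are covered, community $j$ is not, and later
communities are untouched. A new ad in community $j$ lowers $D$ at rate $m_j$
per unit cost, and ads in other communities have smaller rates. If the survey
returns $h_j$, it lowers $D$ by only $\sum_{i>j}m_i=m_j-1$. So the algorithm
sends an ad in community $j$. By induction it covers every community and pays
$n$, while $\OPT\le2$.
\end{proof}

\subsection{Adversarial Responses}

We next show that the dependence on $k$ belongs to the problem. In this
subsection an algorithm knows the whole instance except for the functions
$F_h$, which it sees through value oracle calls. Its other computation is
unrestricted. It may be randomized, provided it is always correct. Its cost is
then its expected cost against the worst adaptive choice of valid responses.

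\begin{thm}\label{oraclethm}
Fix positive integers $d,n,k$. Consider instances with $|H|=n$, largest gain at
most $d$, and at most $k$ cost levels. Every algorithm whose number of oracle
calls is polynomial in $|Q|$, $|R|$ and $\alpha$ has ratio at least
$k\,g(dn/k)/34$ on these instances.
\end{thm}

The proof hides random sets of unexpectedly low value from the oracle, a method
used by \citet{sf}. Our instances have many tiers of questions. Each tier
contains special questions which force the adversary either to make that tier
cheap or to help with all later tiers. An algorithm cannot find the special
questions of a tier until it has already paid for a constant fraction of the
tier.

\paragraph{Parameters.}
Since $k\,g(dn/k)=dn$ for $k\ge dn$, we may assume $k\le dn$. Let $m\ge4$ be an
integer, and set
\[
\ell=1+\lfloor\log_8(dn/k)\rfloor,\quad L=k\ell,\quad
B_i=dm\,8^{L-i}\ \ (1\le i\le L),\quad\alpha=B_1,\quad M=20nL\alpha .
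\]
For $(j-1)\ell<i\le j\ell$ let $w_i=8^{j\ell-i}$. Then
\begin{equation}\label{weq}
\sum_{i=1}^Lw_i\le\tfrac87\,k\,8^{\ell-1}\le\tfrac87\,dn .
\end{equation}

\paragraph{Questions and responses.}
A question has a \emph{tier} $i\in\{1,\dots,L\}$, a \emph{demand}
$a\in\{0,\dots,d\}^H$ and a \emph{key} $x\in\{1,\dots,M\}^H$. There are $n\alpha$
distinct questions for each triple $(i,a,x)$. A question of tier $i$ costs
\[
\frac{w_i}{nB_i}=\frac{8^{j\ell-L}}{dnm},\qquad j=\lceil i/\ell\rceil,
\]
so there are $k$ distinct costs.

The valid responses are the same under all hypotheses, so no hypothesis is ever
eliminated. They are the pairs $(b,\sigma)$ with $b\in\{0,\dots,d\}^H$ and
$\sigma\in\{1,2\}^H$ that have one of two \emph{types}:
\begin{compactitem}
\item \emph{full}: $b=a$;
\item \emph{partial}: $b\le a$ coordinatewise, $b\ne a$, and $\sum_hb_h=w_i$.
\end{compactitem}
For fixed $d,n,k$, the quantities $|Q|$, $|R|$ and $\alpha$ are bounded by a
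polynomial in $m$.

If $b_h>0$, the response gives $h$ the \emph{item}
$(q,\text{type},b_h,\sigma_h)$. We call $(q,\text{type},b_h)$ the \emph{slot} of
the item, $b_h$ its \emph{weight}, and $\sigma_h$ its \emph{label}. Its tier is
that of $q$. Let $\pi_h(S)$ be the set of items given to $h$ by the valid pairs
in $S$. Write $\wt(\cdot)$ for the total weight of a set of items.

\paragraph{Objectives.}
The hidden data consist of, for each $h$, a \emph{correct label} in $\{1,2\}$
for every slot and a number $y_{h,i}\in\{1,\dots,M\}$ for every tier. A question
of tier $i$ is \emph{special for $h$} if $x_h=y_{h,i}$. An item is
\emph{ordinary for $h$} if it has the correct label and is not a partial item of
a question special for $h$. Let $Z_{h,i}$ be the set of items of tier less than
$i$ that are ordinary for $h$. Define
\[
E_{h,i}(S)\triangleq B_i-\wt\big(\pi_h(S)\setminus Z_{h,i}\big),\qquad
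F_h(S)\triangleq\alpha-\max\{0,E_{h,1}(S),\dots,E_{h,L}(S)\}.
\]
Thus an ordinary item helps only with its own tier and earlier ones, while any
other item helps with every tier.

\begin{lma}
Each $F_h$ is non-negative, integral, monotone and submodular, and no pair adds
more than $d$ to it.
\end{lma}

\begin{proof}
Only submodularity needs an argument. Put $B_{L+1}=0$ and let $Z_{h,L+1}$ be the
set of all items. For a set $X$ of items let
$f(X)=\min_{1\le i\le L+1}\big(\alpha-B_i+\wt(X\setminus Z_{h,i})\big)$, so that
$F_h=f\circ\pi_h$. Suppose the minima for $X$ and $Y$ are attained at $i$ and
$i'$, with $i\le i'$. Since $Z_{h,i}\subseteq Z_{h,i'}$, comparing the
contribution of each item gives
\[
\wt(X\setminus Z_{h,i})+\wt(Y\setminus Z_{h,i'})\ge
\wt((X\cap Y)\setminus Z_{h,i})+\wt((X\cup Y)\setminus Z_{h,i'}).
\]
Hence $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$. The inequality passes to $F_h$
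because $f$ is monotone, $\pi_h(S\cup S')=\pi_h(S)\cup\pi_h(S')$, and
$\pi_h(S\cap S')\subseteq\pi_h(S)\cap\pi_h(S')$.
\end{proof}

\begin{lma}\label{optlma}
For every choice of the hidden data, $\OPT\le15/7$.
\end{lma}

\begin{proof}
Process the tiers in increasing order. In tier $i$, write
$e_h=\max(0,E_{h,i}(S))$ for the current $S$. While some $e_h$ is positive, ask
a new question of tier $i$ that is special for every $h$ and has demand
$a_h=\min(d,e_h)$. The response lowers each $e_h$ by $b_h$, and $b\ne0$. So at
most $nB_i\le n\alpha$ questions are asked in the tier, and there are enough
copies. After tier $L$ every $F_h$ equals $\alpha$.

A full response lowers $\max_he_h$ by $d$ or to zero. Tier $i$ therefore has at
most $B_i/d$ full responses, of total cost at most $w_i/(dn)$. By \eqref{weq},
all questions with full responses cost at most $8/7$ together.

A question of tier $i$ with a partial response costs $\sum_hb_h/(nB_i)$. Assign
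the term $b_h/(nB_i)$ to $h$. Suppose the last partial item given to $h$ has
tier $i$. None of the partial items given to $h$ is ordinary, so each of them
lowered $E_{h,i}$ by its weight. The last one left $E_{h,i}$ non-negative, since
$b_h\le e_h$. Their total weight is thus at most $B_i$. They all have tier at
most $i$, so each unit of weight was assigned at most $1/(nB_i)$. Each
hypothesis is assigned at most $1/n$, and all questions with partial responses
cost at most $1$ together.
\end{proof}

\begin{lma}\label{advlma}
Choose the hidden data independently and uniformly at random. There is a rule
for giving valid responses under which any correct algorithm making at most
$e^{m/8}/20$ oracle calls pays at least $7L/32$ with probability at least
$9/10$.
\end{lma}

\begin{proof}
Let $\lambda_{h,i}$ be the total weight of the items of tier at least $i$ given
to $h$ so far. The \emph{stage} $s_h$ is the least $i$ with
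$\lambda_{h,i}<B_i/4$, or $L+1$ if there is none. Stages never decrease.

\emph{The response rule.} A repeated question gets its earlier response. For a
new question of tier $i$ and demand $a$, let $P=\{h:s_h\le i\}$. If
$\sum_{h\in P}a_h>w_i$, give the lexicographically first partial vector $b$
supported on $P$. Otherwise give $b=a$. Give every item its correct label, and
set $\sigma_h=1$ when $b_h=0$.

Call the items given to members of $P$ \emph{charged}. Every partial item given
is charged, and a question of tier $i$ produces charged weight at most $w_i$.
While $s_h=i$, each charged item of $h$ adds its weight to $\lambda_{h,i}$. So
$h$ receives charged weight at most $B_i/4+d\le B_i/2$ during that stage. In
total, $h$ receives at most $\sum_iB_i/2\le\alpha$ charged items.

\emph{A simulation.} Run the algorithm against this rule, but answer each oracle
call for $F_h(S)$ by omitting the terms $E_{h,i}$ with $i>s_h$. Stop if the
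algorithm exceeds its allowance of calls. At any time, the history depends on
the hidden data of $h$ only through tiers below $s_h$ and through the labels of
\emph{seen} slots, meaning slots of items already given to $h$. Given the
history and the algorithm's random bits, the remaining hidden data are
independent and uniform. We bound the probabilities of two bad events.

\emph{First event: some $h$ is given an item that is not ordinary.} Such an item
is partial, hence charged, and comes from a question special for $h$. Charged
items of tier $i$ are given to $h$ only while $s_h\le i$. That part of the
simulation does not depend on $y_{h,i}$, and it produces at most $\alpha$ such
items. Summing over $h$ and $i$, the event has probability at most
$nL\alpha/M=1/20$.

\emph{Second event: some oracle answer is wrong.} Condition on the history up to
a call for $F_h(S)$, and write $s=s_h$. If the answer is wrong, then
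$E_{h,i}(S)>\max(0,E_{h,s}(S))$ for some $i$ with $s<i\le L$. This implies
\begin{equation}\label{wrongeq}
\wt(\pi_h(S)\setminus Z_{h,i})<B_i\le\tfrac18B_s,\qquad
\wt\big(\pi_h(S)\cap(Z_{h,i}\setminus Z_{h,s})\big)>B_s-B_i\ge\tfrac78B_s .
\end{equation}
Let $W$ be the weight of the items of $\pi_h(S)$ in unseen slots of tier at
least $s$. Let $W'$ be the weight of those among them with the correct label.
Correctly labelled items in seen slots of tier at least $s$ weigh
$\lambda_{h,s}<B_s/4$ in total. So the second part of \eqref{wrongeq} gives
$W'>5B_s/8$. Wrongly labelled items lie outside $Z_{h,i}$, so the first part
gives $W-W'<B_s/8$. A wrong answer therefore requires
\[
W>5dm/8\qquad\text{and}\qquad W'>5W/6 .
\]
The number $W$ is fixed by the conditioning. The variable $W'$ has mean $W/2$
and is a sum of independent terms, one per slot. The range of each term is at
most the weight of its slot, so the squared ranges sum to at most $dW$. By
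Hoeffding's inequality, if $W>5dm/8$ then
\[
\Pr[W'>5W/6]\le\exp\Big(-\frac{2(W/3)^2}{dW}\Big)\le e^{-5m/36}\le e^{-m/8}.
\]
A union bound over the calls gives probability at most $1/20$.

\emph{The cost.} Suppose neither event occurs. Then the simulation is a true run
of the algorithm, so it ends with $F_h=\alpha$ for all $h$. Every item given is
ordinary, so at the end $E_{h,i}=B_i-\lambda_{h,i}\le0$ for all $h$ and $i$.

As long as $\lambda_{h,i}<B_i/4$ we have $s_h\le i$, and every item of tier at
least $i$ given to $h$ is charged. Hence the weight $u_{h,i}$ of the charged
items of $h$ of tier at least $i$ is at least $B_i/4$. A question of tier $i$
costs at least $1/(nB_i)$ per unit of charged weight it produces. With the
convention $1/B_0=0$, the total cost is therefore at least
\[
\frac1n\sum_h\sum_{i=1}^L\Big(\frac1{B_i}-\frac1{B_{i-1}}\Big)u_{h,i}
\ge L\cdot\frac78\cdot\frac14=\frac{7L}{32}.\qedhere
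\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{oraclethm}]
For large $m$ the algorithm makes at most $e^{m/8}/20$ calls. By
Lemmas~\ref{optlma} and~\ref{advlma}, for some choice of the hidden data its
ratio is at least
\[
\frac9{10}\cdot\frac{7L}{32}\cdot\frac7{15}>\frac L{11}.
\]
We have $\ell\ge1$ and $\ell\ge\log_8(dn/k)$, so $(1+\ln8)\,\ell\ge g(dn/k)$.
Since $L=k\ell$ and $11(1+\ln8)<34$, the theorem follows.
\end{proof}

One special case is worth noting. Take $n=1$, $k=d$ and $m=8^d$. Then $L=d$ and
$\alpha=d\,8^{2d-1}\le m^3$, and $|Q|$ and $|R|$ are polynomial in $\alpha$. The
two lemmas give a lower bound of $d/11=\Omega(\ln\alpha)$ with
$d=O(\ln\alpha)$. So with unrestricted costs and adversarial responses,
Wolsey's bound $1+\ln d$ is unattainable even when the target is known.

\subsection{Hardness of Approximation}\label{hardsec}

Without ambiguous questions, the leading constant of Corollary~\ref{maincor} is
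also optimal. \citet{gb} give two reductions from set cover, one with $|H|=1$
and one with $\alpha=1$. It suffices to interpolate between them.

\begin{thm}
Fix $\epsilon>0$ and $\theta\in[0,1]$. Unless $\mathrm{P}=\mathrm{NP}$, no
polynomial time algorithm has ratio $(1-\epsilon)\ln(\alpha|H|)+O(1)$, and hence
none has ratio $(1-\epsilon)\ln(d|H|)+O(1)$. This holds even for $|R|=1$ and
$|H|=\Theta((\alpha|H|)^\theta)$.
\end{thm}

\begin{proof}
For every $\delta>0$ it is NP-hard to approximate set cover on $u$ elements
within $(1-\delta)\ln u$ \cite{ds}. Divide the elements into
$n=\lceil u^\theta\rceil$ blocks of size at most $\alpha=\lceil u/n\rceil$, with
one hypothesis per block. Each set becomes a unit cost question with a single
response. Let $F_h$ be $\alpha$ minus the number of uncovered elements in the
block of $h$. A strategy is correct exactly when its questions form a set
cover. Since $u\le\alpha n\le2u$, the claim follows by taking
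$\delta=\epsilon/2$.
\end{proof}

\section{Future Work}

We have not tried to optimize the constant $34$, and the exact leading constant
for $k>1$ remains open. Theorem~\ref{oraclethm} relies on oracle access, so a
better dependence on $k$ may be possible for explicitly given coverage
functions. It would also be interesting to know whether the potential $\Phi_j$
yields a threshold-free bound on expected cost under a prior over $H$.

\end{document}
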